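# Low-Rank Kernel Learning without the Fast Multipole Method

Claude

*Autonomous unpublished manuscript*

## Abstract

Kulis, Sustik and Dhillon (2009) showed that kernel learning with the LogDet or von Neumann divergence preserves the range of a rank-$r$ input matrix, and that each Bregman projection can be computed in time quadratic in $r$. For the von Neumann divergence, their argument depends on a rank-one eigensolver, the fast multipole method, and a root finder developed elsewhere. We give an elementary proof that uses none of these. We store a few shifted inverses of the logarithm of the iterate, update them by the Sherman–Morrison formula, and find the projection parameter by bisection. The number of inverses is logarithmic in the accuracy and independent of the condition number. The proof also accounts for the approximation error over a run of any length.

**Keywords:** kernel learning, Bregman projections, von Neumann divergence, rational approximation, rank-one updates

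## 1. Introduction

A kernel matrix can be adapted to side information by finding the nearest matrix that satisfies given distance constraints. Kulis et al. (2009) showed how to do this efficiently when the input has low rank $r$ and nearness is measured by the LogDet or von Neumann divergence. Their main result has two parts. First, the divergences confine the problem to the range of the input, where they are given by explicit spectral formulas (their Observations 1 and 2 and Theorems 6 and 7). Second, each step of Bregman's method on that range takes $O(r^2)$ operations. The LogDet step is exact, and the von Neumann step is computed to a fixed accuracy.

The difficulty is concentrated in the von Neumann step, which adds a rank-one matrix to the logarithm of the iterate. Kulis et al. follow this change through an eigendecomposition. They must therefore solve a diagonal-plus-rank-one eigenproblem and then multiply two dense eigenvector matrices. It is this product that calls for the fast multipole method.

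We avoid updating eigenvectors altogether. The reciprocal of the $m$th Taylor polynomial of $e^x$ is within $2^{-m}$ of $e^{-x}$ on the whole half-line $x\ge0$. By partial fractions, a matrix exponential is thus nearly a linear combination of $m$ inverses, and inverses are easy to update. A von Neumann step becomes, in effect, $m+1$ LogDet updates with a common parameter. The approximation is used only to choose that parameter, so the stored inverses remain exact.

We prove both parts of the result from basic linear algebra and convexity. Citations serve only to give credit.

## 2. Background and Related Work

Short arguments are already available for the range restriction and the LogDet step. The extension of the divergences by continuity is treated by Pitrik and Virosztek (2015), and the extension by restriction by Ji (2022). Davis et al. (2007) apply the LogDet update directly to the small matrix. The factored update below is Potter's square-root formula (Potter and Stern, 1963). We include these arguments so that the proof is complete.

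For the von Neumann step, the only earlier quadratic-time argument we know that is independent of conditioning is that of Kulis et al. It rests on Gu and Eisenstat (1994) and Greengard and Rokhlin (1987), and its root finder is the subject of Sustik and Dhillon (2012). Jain et al. (2012) cite the complexity of this approach as a reason to prefer LogDet.

The scalar approximation we use is due to Cody, Meinardus and Varga (1969); see also Sachdeva and Vishnoi (2013). Rank-one updates of rational matrix functions were studied by Bernstein and Van Loan (2000). Beckermann et al. (2021) discuss using them to approximate updates of other functions, and develop rational Krylov methods that cover the exponential. Those methods require shifted linear solves with the current matrix. Our contribution is to keep a fixed family of shifted inverses current throughout Bregman's method, and to use the same family to reduce the projection equation to a short scalar bisection. Our line search stops short of the exact root, an established idea in dual coordinate ascent (Tseng and Bertsekas, 1991; Kiwiel, 1997).

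## 3. Optimization Framework

We recall the divergences, the problem and Bregman's method, and then state the theorem. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices.

### 3.1 Bregman Matrix Divergences

For positive definite $X$ and $Y$, let
$$D(X,Y)=\operatorname{tr}\big(\varphi(X)-\varphi(Y)-\varphi'(Y)(X-Y)\big).$$
The von Neumann divergence has $\varphi(x)=x\log x-x$, and the LogDet divergence has $\varphi(x)=-\log x$. Their scalar versions are
$$d_{vN}(\lambda,\theta)=\lambda\log\frac\lambda\theta-\lambda+\theta,\qquad d_{\ell d}(\lambda,\theta)=\frac\lambda\theta-\log\frac\lambda\theta-1,$$
with $0\log0=0$. Both are positive unless $\lambda=\theta$. For positive semidefinite arguments we set
$$D(X,Y)=\lim_{\eta\downarrow0}D(X+\eta I,Y+\eta I).$$
Section 4 shows that this limit exists in $[0,\infty]$ and agrees with the definition of Kulis et al.

### 3.2 Properties

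Let symmetric matrices $X$ and $Y$ have orthonormal eigenvectors $v_i$ and $u_j$, with eigenvalues $\lambda_i$ and $\theta_j$ in non-increasing order. The weights $\pi_{ij}=(v_i^Tu_j)^2$ have row and column sums equal to one. Multiplying out the spectral decompositions gives
$$\operatorname{tr}\big(g(X)h(Y)\big)=\sum_{i,j}\pi_{ij}\,g(\lambda_i)h(\theta_j).$$
In particular, $\|X-Y\|_F^2=\sum\pi_{ij}(\lambda_i-\theta_j)^2$. Three standard facts follow by expanding and comparing terms.

- **(P1)** For positive definite arguments, $D(X,Y)=\sum\pi_{ij}\,d(\lambda_i,\theta_j)$. This is positive unless $X=Y$.
- **(P2)** If $g$ is strictly increasing and $X\ne Y$, then $\operatorname{tr}\big((X-Y)(g(X)-g(Y))\big)>0$.
- **(P3)** If $h$ is $L$-Lipschitz on a set containing both spectra, then $\|h(X)-h(Y)\|_F\le L\|X-Y\|_F$.

We also use the three-point identity, which is verified by writing out the definition. If $X,X'\succ0$ and $\varphi'(X')=\varphi'(X)-\sum_i\mu_iw_iw_i^T$, then
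$$D(Y,X)=D(Y,X')+D(X',X)+\sum_i\mu_i\,w_i^T(X'-Y)w_i. \tag{1}$$
For the von Neumann divergence, (P1) and (1) extend by continuity to a singular first argument.

### 3.3 Problem Description

Given $X_0=G_0G_0^T$, where $G_0$ is $n\times r$ of rank $r$, and numbers $b_i\ge0$, the problem is
$$\begin{array}{ll}\text{minimize}&D(X,X_0)\\ \text{subject to}&z_i^TXz_i\le b_i,\quad 1\le i\le c,\\ &\operatorname{rank}(X)\le r,\quad X\succeq0.\end{array}\tag{2}$$
Like Kulis et al., we assume that some feasible point has finite objective value. A distance constraint has $z_i=e_j-e_k$. We also consider the variant in which some upper bounds are replaced by equalities or lower bounds.

### 3.4 Bregman Projections

Suppose for now that $X_0\succ0$ and that the constraint vectors are unit vectors $w_i$. Section 4 reduces (2) to this case. Let $J_i$ be $[0,\infty)$, $\mathbb R$ or $(-\infty,0]$ according as constraint $i$ is an upper bound, an equality or a lower bound. Bregman's method (Bregman, 1967) keeps dual variables $\nu_i\in J_i$, initially zero, and an iterate $X\succ0$ with
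$$\varphi'(X)=\varphi'(X_0)-\sum_i\nu_iw_iw_i^T. \tag{3}$$

A *step* on constraint $i$ adds a number $s$ to $\nu_i$. Let $f(s)$ be the resulting value of $w_i^TXw_i$. By (P2), applied to two matrices of the form (3) with $g=(\varphi')^{-1}$, the function $f$ is strictly decreasing.

Bregman's step first solves $f(s)=b_i$. By (1), this projects the iterate onto the hyperplane $w_i^TXw_i=b_i$. It then makes a *correction*: if $\nu_i+s\notin J_i$, it replaces $s$ by $-\nu_i$. The corrected value lies between $0$ and the original one. By monotonicity of $f$, the result is the unique step after which
$$\nu_i\in J_i,\qquad\text{constraint $i$ holds},\qquad\nu_i\,(w_i^TXw_i-b_i)=0. \tag{4}$$
If (4) holds for all $i$ at once, then (1) gives $D(Y,X_0)\ge D(Y,X)+D(X,X_0)$ for every feasible $Y$, so $X$ is the solution.

We call a step *exact* if it achieves (4), and *$\varepsilon$-exact* if it achieves (4) with $b_i$ replaced by a number within $\varepsilon$ of $b_i$.

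### 3.5 The Main Theorem

We count operations in exact arithmetic. One factorization at the start and one at the end are charged at their usual cost. Scalar constants depending only on the integer $m$ below are taken as tabulated.

**Theorem 1**

**(a)** *Let $X,Y\succeq0$ and $r=\operatorname{rank}(Y)$. Then $D_{vN}(X,Y)$ is finite if and only if $\operatorname{range}(X)\subseteq\operatorname{range}(Y)$, and $D_{\ell d}(X,Y)$ is finite if and only if the ranges are equal. In the finite case, choose the eigenvectors $v_1,\dots,v_r$ of $X$ in $\operatorname{range}(Y)$. For any matrix $W$ whose columns are an orthonormal basis of that range,*
$$D(X,Y)=D(W^TXW,W^TYW)=\sum_{i,j\le r}(v_i^Tu_j)^2\,d(\lambda_i,\theta_j). \tag{5}$$
*Consequently, (2) is equivalent to a convex $r\times r$ problem with positive definite input and no rank constraint. Its iterates correspond to positive semidefinite matrices with the same range as $X_0$.*

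**(b)** *For the LogDet divergence, an exact step costs $O(r^2)$ operations, including the update of a factor of the iterate.*

**(c)** *For the von Neumann divergence, let $0<\varepsilon\le\|X_0\|$, $M=\|X_0\|$ and $m=\lceil\log_2(4eM/\varepsilon)\rceil$. Algorithm 1 below performs each step $\varepsilon$-exactly in $O(mr^2+m^2)$ operations. If every constraint is visited infinitely often, its iterates converge to the exact solution of the reduced problem with each right-hand side changed by at most $\varepsilon$.*

**(d)** *With equalities or lower bounds, (a) and (b) are unchanged. Part (c) holds for any $M\ge M_*=2\big(D(Y,X_0)+\operatorname{tr}Y\big)$, where $Y$ is any feasible point with finite objective. If no such $M$ is known, it holds with an adaptively chosen $M<2M_*$, at the price of at most $\lceil\log_2(M_*/\|X_0\|)\rceil$ rebuilds in the entire run, each costing $O(mr^3+m^2)$.*

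*For distance constraints, initialization and output of the factored kernel cost $O(nr^2+cr)$, plus $O(mr^2)$ in the von Neumann case. A general constraint vector adds a one-time cost of $O(nr)$.*

At fixed accuracy, (c) is the $O(r^2)$ bound of Kulis et al. Their bound also suppresses the accuracy, which enters through the eigensolver, the multipole expansion and the root finder.

## 4. Rank-Deficient Matrices

**Proof of Theorem 1(a)** By (P1),
$$D(X+\eta I,Y+\eta I)=\sum_{i,j}\pi_{ij}\,d(\lambda_i+\eta,\theta_j+\eta).$$
The terms are non-negative and the weights do not depend on $\eta$. As $\eta\downarrow0$, the scalar divergence has the following limits.

| | $\lambda,\theta>0$ | $\lambda=\theta=0$ | $\lambda=0<\theta$ | $\theta=0<\lambda$ |
|---|---|---|---|---|
| von Neumann | $d(\lambda,\theta)$ | $0$ | $\theta$ | $\infty$ |
| LogDet | $d(\lambda,\theta)$ | $0$ | $\infty$ | $\infty$ |

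The sum has a finite limit exactly when $v_i\perp u_j$ for every pair with an infinite entry. For the last column, this says $\operatorname{range}(X)\perp\operatorname{null}(Y)$, that is, $\operatorname{range}(X)\subseteq\operatorname{range}(Y)$. For LogDet, the preceding column adds the reverse inclusion.

In the finite case, $v_1,\dots,v_r$ and $u_1,\dots,u_r$ span the same space. So $\pi_{ij}=0$ when exactly one index exceeds $r$, and $\lambda_i=\theta_j=0$ when both do. This leaves the sum in (5). The matrices $W^TXW$ and $W^TYW$ have eigenpairs $(\lambda_i,W^Tv_i)$ and $(\theta_j,W^Tu_j)$ for $i,j\le r$, with the same inner products. Their divergence is therefore the same sum.

Now take $Y=X_0$. Every $X$ with finite objective has the form $W\hat XW^T$ with $\hat X\succeq0$, and so satisfies the rank constraint. Its objective is $D(\hat X,W^TX_0W)$, which is convex in $\hat X$, and $z_i^TXz_i=(W^Tz_i)^T\hat X(W^Tz_i)$. Finally, $\hat X\succ0$ implies $\operatorname{range}(X)=\operatorname{range}(X_0)$. ■

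The choice of $v_1,\dots,v_r$ is automatic when the ranks agree. Otherwise it is needed, and it is implicit in Theorem 6 of Kulis et al.

We obtain $W$ from a thin singular value decomposition of $G_0$, in $O(nr^2)$ operations. This makes $W^TX_0W$ diagonal. For a distance constraint, $W^Tz_i$ is a difference of two rows of $W$. Constraints with $W^Tz_i=0$, and lower bounds with $b_i=0$, hold automatically and are discarded. We scale the others so that their vectors $w_i$ have unit length. A tolerance of $\varepsilon$ then corresponds to at most $\varepsilon\|z_i\|^2$ in the original units.

From here on, all matrices are $r\times r$. We drop the hats, and omit the constraint index within a step.

## 5. Algorithms

Both algorithms rest on the Sherman–Morrison formula. Let $C=C^T$ be invertible and possibly complex, and put $y=C^{-1}w$ and $p=w^Ty$. Then $C+sww^T$ is invertible exactly when $1+sp\ne0$, and
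$$(C+sww^T)^{-1}=C^{-1}-\frac{s}{1+sp}\,yy^T,\qquad w^T(C+sww^T)^{-1}w=\frac{p}{1+sp}. \tag{6}$$
If $C$ is real and positive definite, then $C+sww^T\succ0$ exactly when $1+sp>0$.

### 5.1 LogDet Divergence

**Proof of Theorem 1(b)** By (3), a step adds $sww^T$ to $X^{-1}$. Keep $X=BB^T$, and put $q=B^Tw$ and $p=\|q\|^2>0$. By (6), $f(s)=p/(1+sp)$. Since a positive definite feasible point exists, $b>0$, and the root of $f(s)=b$ is $s=1/b-1/p$. At the root, $1+sp=p/b>0$. The correction moves $s$ toward zero, so $1+sp$ stays positive.

The new iterate is $B(I+sqq^T)^{-1}B^T$. The middle matrix scales $q$ by $1/(1+sp)$ and fixes $q^\perp$. A factor of the new iterate is therefore
$$B+\frac{(1+sp)^{-1/2}-1}{p}\,(Bq)\,q^T,$$
which costs $O(r^2)$ operations. The output factor $WB$ costs $O(nr^2)$. ■

### 5.2 Von Neumann Divergence

We represent the iterate as
$$X=M\exp(I-A).$$
By (3), a step adds $sww^T$ to $A$. Also, $\|X\|\le M$ is equivalent to $A\succeq I$. We analyze one step under the weaker assumption
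$$A\succ0,\qquad\operatorname{tr}A^{-1}\le r, \tag{7}$$
which holds initially. Put $\delta=\varepsilon/4$, so that $eM2^{-m}\le\delta$.

#### 5.2.1 Matrix Updates

**Lemma 2 (Cody, Meinardus and Varga)** *Let $S(x)=\sum_{k=0}^mx^k/k!$. Then $0\le1/S(x)-e^{-x}\le2^{-m}$ for all $x\ge0$.*

**Proof** The claim is that $0\le e^x-S(x)\le2^{-m}e^xS(x)$. Compare coefficients of $x^N/N!$. In $e^x-S(x)$ the coefficient is $0$ for $N\le m$ and $1$ for $N>m$. In $e^xS(x)$ it is $\sum_{k\le m}\binom Nk$, which for $N>m$ is at least $\sum_{k\le m}\binom mk=2^m$. ■

The zeros $\zeta_1,\dots,\zeta_m$ of $S$ lie outside $[0,\infty)$. They are simple, because $S-S'=x^m/m!$ vanishes only at zero. Hence
$$\frac1{S(x)}=\sum_{k=1}^m\frac{a_k}{x-\zeta_k},\qquad a_k=\frac1{S'(\zeta_k)}.$$
Set $\zeta_0=0$. Along with $A$, we store the matrices
$$R_k=(A-\zeta_kI)^{-1},\qquad0\le k\le m,$$
which are initially diagonal. Given $w$, let $y_k=R_kw$ and $p_k=w^Ty_k$.

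Whenever $A+sww^T\succ0$, no $\zeta_k$ is an eigenvalue of this matrix, so (6) updates each $R_k$ in $O(r^2)$ operations. It also gives
$$F(s):=eM\,w^TS(A+sww^T)^{-1}w=eM\sum_{k=1}^m\frac{a_kp_k}{1+sp_k}.$$
Thus $F(s)$ is a real number that can be evaluated in $O(m)$ operations. Applying Lemma 2 to the eigenvalues of $A+sww^T$, we get
$$|F(s)-f(s)|\le\delta. \tag{8}$$

#### 5.2.2 Computing the Projection Parameter

The root of $f(s)=b$ may be very far from zero. We therefore search over the change $\beta$ in $\operatorname{tr}A^{-1}$, which (7) keeps bounded.

**Lemma 3** *Assume (7). Then $\beta_{\min}=-\|y_0\|^2/p_0$ lies in $[-r,0)$. For $\beta>\beta_{\min}$, let*
$$s(\beta)=\frac{-\beta}{\|y_0\|^2+\beta p_0}.$$
*The matrix $A+s(\beta)ww^T$ is positive definite, and its inverse has trace $\operatorname{tr}R_0+\beta$. The function $\beta\mapsto f(s(\beta))$ is $eM$-Lipschitz and tends to $0$ as $\beta\downarrow\beta_{\min}$.*

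**Proof** We have $0<\|y_0\|^2=w^TR_0^2w\le\|R_0\|p_0\le rp_0$, which locates $\beta_{\min}$. Since $1+s(\beta)p_0=\|y_0\|^2/(\|y_0\|^2+\beta p_0)>0$, the updated matrix is positive definite. By (6), its inverse is
$$R(\beta)=R_0+\beta\,y_0y_0^T/\|y_0\|^2.$$
So $f(s(\beta))=eM\,w^Th(R(\beta))w$, where $h(x)=e^{-1/x}$ and $h(0)=0$. Since $0\le h'\le4/e^2<1$, the Lipschitz bound follows from (P3). The limit follows from $R(\beta_{\min})w=0$. ■

---

**Algorithm 1** One von Neumann step on the constraint $(w,b)$, with dual variable $\nu\in J$.

1. Compute $y_k$ and $p_k$ for $0\le k\le m$. Set $\mathit{near}=0$.
2. If $F(0)\ge b$, set $\sigma=1$ and $\mathit{far}=\beta_{\min}$. Otherwise set $\sigma=-1$ and $\mathit{far}=2r$.
3. While $|\mathit{far}-\mathit{near}|>2^{-m}$, let $\beta$ be their midpoint. If $\sigma\,(F(s(\beta))-b)\ge2\delta$, set $\mathit{near}=\beta$. Otherwise set $\mathit{far}=\beta$.
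4. Set $s=s(\mathit{near})$. If $\nu+s\notin J$, set $s=-\nu$.
5. Add $s$ to $\nu$, add $sww^T$ to $A$, and update every $R_k$ by (6).

---

The loop runs at most $m+\lceil\log_2 2r\rceil$ times, so the step costs $O(mr^2+m^2)$ operations.

**Lemma 4** *Assume (7). Algorithm 1 keeps $A$ positive definite, and its step satisfies*
$$s\,(f(s)-b)\ge\delta|s|. \tag{9}$$
*If (7) still holds afterward, the step is $\varepsilon$-exact.*

**Proof** Let $\rho(\beta)=\sigma\,(f(s(\beta))-b)$, extended continuously to $\beta_{\min}$. Consider the values at the end of the loop, and put $\tilde s=s(\mathit{near})$. By (8), either $\rho(\mathit{near})\ge\delta$, or $\mathit{near}=0$ and $\rho(0)\ge-\delta$.

We have $\sigma\tilde s\ge0$, and the corrected $s$ lies between $0$ and $\tilde s$. Hence $A+sww^T\succ0$. If $s\ne0$, monotonicity of $f$ gives $\sigma(f(s)-b)\ge\rho(\mathit{near})\ge\delta$. This proves (9).

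Suppose that $\mathit{far}\ne2r$. Either $\mathit{far}$ is a midpoint that failed the test, so that $\rho(\mathit{far})<3\delta$, or it is $\beta_{\min}$, where $\rho=-b\le0$. Lemma 3 gives $\rho(\mathit{near})\le3\delta+eM2^{-m}\le\varepsilon$. Thus $b'=f(\tilde s)$ is within $\varepsilon$ of $b$, and $s$ is Bregman's step for $b'$.

Suppose that $\mathit{far}=2r$. Then $\mathit{near}\ge r$, $\tilde s<0$ and $f(\tilde s)<b$. The step $\tilde s$ would raise $\operatorname{tr}A^{-1}$ above $r$. So if (7) holds afterward, a correction took place. A negative step is corrected only for an upper bound. The new dual variable is zero and $f(s)\le f(\tilde s)<b$, so (4) holds for $b$ itself. ■

#### 5.2.3 Kernel Learning Algorithm

We apply Algorithm 1 to the constraints in turn. At the end, one eigendecomposition $A=U\Theta U^T$ gives the eigenvectors $WU$ and eigenvalues $M\exp(I-\Theta)$ of the learned kernel, in $O(nr^2)$ operations.

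**Proof of Theorem 1(c)** In problem (2), every $\nu_i$ is non-negative. So, with $A_0$ the initial value of $A$,
$$A=A_0+\sum_i\nu_iw_iw_i^T\succeq A_0\succeq I.$$
Thus (7) always holds, and every step is $\varepsilon$-exact by Lemma 4.

For convergence, fix a feasible $Y$ with finite objective and consider the duality gap
$$P=D(Y,X)+\sum_i\nu_i\,(b_i-w_i^TYw_i).$$
Every term is non-negative, and initially $P=D(Y,X_0)$. By (1), a step from $X$ to $X'$ lowers $P$ by
$$D(X',X)+s\,(f(s)-b). \tag{10}$$
By (9), the step lengths $|s|$ therefore sum to at most $D(Y,X_0)/\delta$. So the dual variables converge, and by (3) the iterates converge to a positive definite matrix.

After each visit to constraint $i$, condition (4) holds for some right-hand side in $[b_i-\varepsilon,b_i+\varepsilon]$. Let $b_i'$ be an accumulation point of these numbers. The limit satisfies (3), and it satisfies (4) with $b_i'$ for every $i$. By Section 3.4, it solves the problem with right-hand sides $b_i'$. ■

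**Proof of Theorem 1(d)** The restriction to upper bounds was used only to maintain (7). In general,
$$d_{vN}(\lambda,\theta)=d_{vN}(\lambda,\theta/2)+\theta/2-\lambda\log2\ge\theta/2-\lambda.$$
By (P1), it follows that $\operatorname{tr}X\le2\big(D(Y,X)+\operatorname{tr}Y\big)\le2(P+\operatorname{tr}Y)$. By (9) and (10), no step started under (7) increases $P$. Its result therefore satisfies $\|X\|\le M_*$. If $M\ge M_*$, then (7) persists by induction.

If no such $M$ is known, start with $M=\|X_0\|$. Whenever a step gives $\operatorname{tr}R_0>r$, discard it, double $M$, and add $(\log2)I$ to $A$. This preserves $X$ and (7). Recompute $m$ and the $R_k$, and try the step again. The discarded iterate had norm greater than the old $M$, so doubling occurs only while $M<M_*$. Every accepted step satisfies (7), and the proof of (c) applies. ■

### 5.3 Limitations

Algorithm 1 stores $m+1$ inverses and uses complex arithmetic. Its accuracy is measured as a perturbation of the right-hand sides. Our bounds count arithmetic operations, as do those of Kulis et al. We have not analyzed rounding errors or run experiments, and we make no claim about practical speed. The extensions sketched in Section 6 of their paper, such as slack variables and constraints of higher rank, are outside Theorem 1.

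## 6. Discussion

The following table compares the ingredients of the two proofs.

| Task | Kulis et al. (2009) | This paper |
|---|---|---|
| Rank-deficient divergences | Informal finiteness argument, then restriction and invariance lemmas | One limit in (P1) |
| LogDet factor | Combined Cholesky update and multiplication | Potter's formula |
| Von Neumann update | Rank-one eigensolver and fast multipole method | Formula (6) and Lemma 2 |
| Projection parameter | Separate root finder, $O(r^2)$ per evaluation | Bisection, $O(m)$ per evaluation |

One could also store $A$ alone and apply a Taylor polynomial of the exponential to $w$. The required degree would then grow with $\|A\|$, which is unbounded as the iterate approaches singularity, so that argument proves a weaker theorem. The reciprocal polynomial has no such dependence because Lemma 2 holds on the whole half-line.

Kulis et al. obtain convergence of exact steps by appealing to the full-rank theory of Bregman's method. Theorem 1(a) permits the same appeal, and Appendix A gives a direct proof.

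## 7. Conclusions

Quadratic-time Bregman projections for both divergences follow from the formula for a rank-one update of an inverse. The LogDet divergence needs one such update per step, and the von Neumann divergence needs a number logarithmic in the accuracy. Neither requires eigenvectors between initialization and output.

## Appendix A. Convergence with Exact Steps

This classical fact is not used in Theorem 1. The subsequence argument is that of Boyle and Dykstra (1986).

**Proposition 5** *Suppose that the reduced problem has a positive definite feasible point, as it always does for LogDet. Then exact steps taken in cyclic order converge to its solution.*

**Proof** All $b_i$ are positive, so the steps exist. For von Neumann, this is because $f(s)\to0$ as $s\to\infty$ by Lemma 3, while $f(s)\ge\exp(w^T(\log X)w-s)$ by Jensen's inequality.

Let the step $s_t$ take $X_t$ to $X_{t+1}$. It lies between $0$ and the root, so $s_t(f(s_t)-b)\ge0$. By (10), the gap $P_t$ is non-increasing and $\sum_tD(X_{t+1},X_t)<\infty$.

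Take $Y\succ0$ feasible. Since $D(Y,X_t)\le P_0$, and $d(\lambda,\theta)\to\infty$ as $\theta\to0$ or $\infty$ for fixed $\lambda>0$, (P1) confines the spectra of all iterates to a compact interval in $(0,\infty)$. On that interval, $d(\lambda,\theta)$, $(\lambda-\theta)^2$ and $(\varphi'(\lambda)-\varphi'(\theta))^2$ are within constant factors of one another. Hence so are $D(X_{t+1},X_t)$, $\|X_{t+1}-X_t\|_F^2$ and $s_t^2$. In particular, $\sum s_t^2<\infty$, and the dual variables are $O(\sqrt t)$ by Cauchy–Schwarz.

Let $\tau_t=|s_{t-1}|+\dots+|s_{t-c}|$. For each constraint, (4) held at its most recent visit, and its dual variable has not changed since. So $X_t$ violates the constraints by $O(\tau_t)$, and
$$\gamma_t:=\sum_i\nu_i\,(w_i^TX_tw_i-b_i)=O(\sqrt t\,\tau_t).$$
Since $\sum\tau_t^2<\infty$, we have $\liminf t\tau_t^2=0$. Along some subsequence, therefore, $\gamma_t\to0$ and $X_t$ tends to a feasible $\bar X\succ0$.

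For any feasible $Y$ with finite objective, (1) gives
$$D(Y,X_0)=P_t+D(X_t,X_0)+\gamma_t.$$
As $P_t\ge0$, the matrix $\bar X$ is optimal. Taking $Y=\bar X$ shows that $P_t\to0$ along the subsequence, and hence along the whole sequence. Thus $D(\bar X,X_t)\to0$ and $X_t\to\bar X$. ■
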